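# The order of generalized functional observers for generic functionals of linear descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states an asymptotic observer needs to estimate $r$ linear functionals of a possibly nonregular descriptor system. An explicit integer $l^*$ is obtained from the Kronecker invariants, from $r$, and from the permitted number of derivatives. For completely controllable systems, $l^*$ is exactly the smallest order at which prescribed observer poles are attained for a set of functionals of positive measure. For such systems, a nonempty open set of functionals admits no observer of smaller order, whatever its poles. Conversely, for every system and almost every admissible functional, real observers with at most $r-1$ further states attain every stable choice of the free poles. For controllable and observable state space systems with $n$ states, $p$ independent outputs and balanced observability indices, the resulting order without derivatives lies between $r(n-p)/(r+p-1)$ and $rn/(r+p-1)$. This extends Luenberger's theorem on one functional to any number of generic functionals.

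**Index terms.** Descriptor systems, Generalized functional observer, Minimal order, Pole assignment, Partial realization

## I. Introduction

Let a linear time-invariant descriptor system be given by

$$E\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Kx, \tag{1}$$

with real coefficients, $E,A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$ and $K\in\mathbb R^{r\times n}$. The pencil $sE-A$ may be singular or rectangular. The signal $\bar u=(u^\top,y^\top)^\top$ is measured and $z$ is to be estimated. For this task, Jaiswal, Berger and Tomar [1] use generalized functional observers

$$\dot w=Nw+H\bar u,\qquad \hat z=Rw+\sum_{i=0}^{h-1}M_i\bar u^{(i)},\qquad w(t)\in\mathbb R^l, \tag{2}$$

of *order* $l$ and *index* $h$. They show that asymptotic estimation is possible for some $l$ and $h$ exactly when (1) is partially detectable [1, Rem. 5]. The order of their design does not depend on $K$. Since the usual reason for estimating only $z$ is to save states, one wants to know how small $l$ can be.

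This question is old even for observable state space systems and $h=1$. Let $\eta_1\ge\dots\ge\eta_p$ be the observability indices. Luenberger [2] proved that one functional can be estimated with order $\eta_1-1$ and arbitrary poles. For several functionals, Roman and Bullock [3] and Moore and Ledwich [4] connected the problem with realization theory. Tsui [5] obtained the order $\sum_{i\le\min\{r,p\}}(\eta_i-1)$, which equals $n-p$ as soon as $r\ge p$. Further upper bounds for almost all $K$ are given in [6]. Recently, Fernando [7], [8] determined the least number of rows by which a given $K$ must be augmented to meet Darouach's conditions [9] for pole assignment. To our knowledge, the optimal growth of the order with $n$ has not been known for $r,p\ge2$.

We make two contributions. Theorem 1 identifies an exact threshold $l^*$ for observers with prescribed poles. It also shows that mere stability already forces order $l^*$ on an open set of functionals. Both lower bounds assume complete controllability. Theorem 2 shows that almost every admissible $K$ has real observers of an explicit order $\bar l\le l^*+r-1$ with arbitrary stable free poles. For observable state space systems with $\operatorname{rank}C=p$, balanced observability indices and $n\ge hp$, this gives

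$$\frac{r(n-hp)}{r+p-1}\le l^*\le\bar l\le\frac{r(n-hp+p)}{r+p-1}. \tag{3}$$

For $r=p$, $h=1$ and large $n$, the order is thus about $p/(2p-1)$ times that of [5]. We also show that designs in which one augmentation serves all poles generically need at least about $(r+1)n/(r+p)$ states, which is more when $p\ge2$.

The results leave an additive uncertainty of at most $r-1$ states. It vanishes for infinitely many $n$, but an example shows that $l^*$ states do not always suffice over $\mathbb R$. We do not determine the minimal order for an individual $K$, although Theorem 3 gives an upper bound for every admissible $K$.

Three ideas are borrowed. The passage to partial realizations follows [3]. Perturbing a polynomial matrix with zero determinant is the dependent compensator method of output feedback theory [10]–[12]; the parameter count behind (3) has a counterpart there as well. Passing from stability to a single prescribed pole by contracting the stability region is an idea of Byrnes and Anderson [13].

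Section II recalls the tools. Section III establishes the threshold, and Section IV specializes it. Section V contains the design, Section VI gives examples, and Section VII concludes.

We write $x_+=\max\{x,0\}$. For an integer vector $c$, we put $|c|=\sum c_a$ and $s^c=\operatorname{diag}(s^{c_a})$. The vector is *balanced* if its entries differ by at most one. The balanced partition of $l$ into $r$ parts has the entries $\lfloor(l+r-a)/r\rfloor$, $a=1,\dots,r$. The symbol $O(\cdot)$ refers to $s\to\infty$. A rational matrix is *biproper* if it and its inverse are $O(1)$. A polynomial is *Hurwitz* if all its roots have negative real part, and $\deg0=-\infty$. "Almost every" refers to Lebesgue measure, and "generic" means outside a proper algebraic subset.

## II. Preliminaries

The first two equations of (1) read $\mathcal E\dot x=\mathcal Ax+\mathcal B\bar u$, where

$$\mathcal E=\begin{bmatrix}E\\0\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}A\\C\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B&0\\D&-I\end{bmatrix}.$$

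Let $L_\eta$ be the $(\eta+1)\times\eta$ pencil with $s$ on the diagonal, $-1$ on the subdiagonal and zeros elsewhere.

**Lemma 1** (Kronecker form [14]). *There are real nonsingular $P,Q$ such that*

$$P(s\mathcal E-\mathcal A)Q=\operatorname{diag}(sE_\epsilon-A_\epsilon,\ sI-J_+,\ sI-J_-,\ sJ_\sigma-I,\ L_{\eta_1},L_{\eta_2},\dots). \tag{4}$$

*Here $sE_\epsilon-A_\epsilon$ is a direct sum of blocks $L_j^\top$, the eigenvalues of $J_+$ have nonnegative real part, those of $J_-$ have negative real part, $J_\sigma$ is nilpotent, and $\eta_1\ge\eta_2\ge\dots\ge0$.*

We partition $KQ=[K_\epsilon,K_+,K_-,K_\sigma,K_\eta]$ accordingly.

For a rational matrix $Y$ with $r$ rows, let $\mathcal M(Y)$ be the module of polynomial rows $v$ such that $vY$ is polynomial. The *pole polynomial* $\pi_Y$ is the determinant of a basis matrix of $\mathcal M(Y)$, normalized to be monic.

**Lemma 2** ([15, Ch. 6]).

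(a) *The strictly proper part of $Y$ has a realization with characteristic polynomial $\pi$ if, and only if, $\pi_Y\mid\pi$. If $\mathcal M(Y)\subseteq\mathcal M(\tilde Y)$, then $\pi_{\tilde Y}\mid\pi_Y$.*

(b) *Given $w\in\mathbb Z^r$, every rank $r$ module of polynomial rows of length $r$ has a basis matrix $V$ such that $s^{-c}Vs^w$ is biproper for some $c\in\mathbb Z^r$. For $\mathcal M(K_-(sI-J_-)^{-1})$ and $w=0$, the $c_a$ are the observability indices of $(K_-,J_-)$, zeros included.*

Let $\psi_1,\psi_2,\dots$ be the invariant factors of $J_-$, with $\psi_{a+1}\mid\psi_a$ and padded with ones. Put

$$\psi=\psi_1\cdots\psi_r,\qquad d=\deg\psi .$$

**Lemma 3.** *For generic $K_-$, the pole polynomial of $K_-(sI-J_-)^{-1}$ is $\psi$, and the observability indices of $(K_-,J_-)$ form the balanced partition of $d$.*

*Proof.* The $J_-$-invariant row space generated by $K_-$ has $r$ generators, so its characteristic polynomial divides $\psi$. Hence the observability matrix with $t$ block rows has rank at most $\min\{rt,d\}$. The degrees of $\psi_1,\dots,\psi_r$ majorize the balanced partition of $d$. By Rosenbrock's control structure theorem [15, Ch. 7], there is therefore an observable pair with these invariant factors and balanced indices. Its state matrix is similar to a direct summand of $J_-$. So all the rank bounds are attained for one $K_-$, and hence for generic $K_-$. ∎

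We also use two general facts. A semialgebraic set of positive measure has nonempty interior [16]. A connected solvable complex algebraic group acting on a nonempty projective variety has a fixed point [17, Thm. 10.4].

## III. Minimal observer order

**Definition 1.** System (2) is an *observer* for (1) if $\hat z(t)-z(t)\to0$ as $t\to\infty$ for every smooth solution of (1) and every $w(0)$. Its *characteristic polynomial* is $\det(sI-N)$.

**Remark 1.** This is the asymptotic notion of [1, Rem. 5]. The further requirement in [1, Def. 3], that $\hat z(0)=z(0)$ imply $\hat z=z$, makes $\ker R$ invariant under $N$. An observer with that property can always be reduced to order at most $r$.

We call (1) *completely controllable* if

$$\operatorname{rank}[E,B]=\operatorname{rank}[\lambda E-A,B]=m\quad\text{for all }\lambda\in\mathbb C. \tag{5}$$

Fix $r\ge1$ and $h\ge0$. The space of *admissible* functionals is

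$$\mathscr K_h=\{K\in\mathbb R^{r\times n}\mid K_\epsilon=0,\ K_+=0,\ K_\sigma J_\sigma^h=0\}.$$

By [1, Lem. 4], the first two conditions express partial detectability. The third limits the number of derivatives. Under (5), no other $K$ has an observer of index $h$, by Lemmas 4 and 5 below.

Let $q$ be the number of indices $\eta_i>h$, and put

$$\mu_i=\eta_i-h\quad(1\le i\le q),\qquad\varphi(x)=\sum_{i=1}^q(\mu_i-x)_+ . \tag{6}$$

Define $l^*$ as the least integer $l\ge d$ such that

$$\varphi(\lfloor l/r\rfloor)\le l-d, \tag{7a}$$

$$r\varphi(l/r)\le(r-1)(l-d). \tag{7b}$$

Both inequalities then hold for all $l\ge l^*$.

**Theorem 1.**

(a) *Let $l\ge l^*$ and let $\chi$ be a real monic Hurwitz polynomial of degree $l-d$. Every $K$ in some nonempty open subset of $\mathscr K_h$ has an observer of index $h$ with characteristic polynomial $\psi\chi$.*

*If (1) is completely controllable, the following also hold.*

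(b) *Let $\pi$ be a real monic polynomial of degree less than $l^*$. The $K\in\mathscr K_h$ that have an observer of index $h$ with characteristic polynomial $\pi$ form a null set.*

(c) *For all $K$ in some nonempty open subset of $\mathscr K_h$, every observer of index $h$ has order at least $l^*$.*

We call the roots of $\chi$ the *free poles*. The proof takes four lemmas. The first relates observers, in the manner of Hautus [18], to real rational solutions $Y$ of

$$Y(s)(s\mathcal E-\mathcal A)=K,\qquad Y=O(s^{h-1}). \tag{8}$$

**Lemma 4.** *If (8) has a solution with $\pi_Y\mid\pi$, where $\pi$ is real, monic and Hurwitz, then there is an observer of index $h$ with characteristic polynomial $\pi$. Conversely, if (5) holds and (2) is an observer, then (8) has a solution for which $\pi_Y$ is Hurwitz and divides $\det(sI-N)$.*

*Proof.* Write $Y=R(sI-N)^{-1}T+Y_p(s)$ with a minimal realization and a polynomial $Y_p$. Comparing strictly proper and polynomial parts in (8), and using observability of $(R,N)$, gives

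$$NT\mathcal E=T\mathcal A,\qquad K=RT\mathcal E+Y_p(s)(s\mathcal E-\mathcal A).$$

Put $H=T\mathcal B$ and $\sum M_is^i=Y_p(s)\mathcal B$. Then $e=w-T\mathcal Ex$ satisfies $\dot e=Ne$ and $\hat z-z=Re$. Append a decoupled block with characteristic polynomial $\pi/\pi_Y$.

For the converse, let $X$ be the transfer matrix of (2). The zero solution of (1) gives $Re^{Nt}\to0$, so $\pi_X$ is Hurwitz. Let $\xi,\upsilon$ be polynomial vectors with $(s\mathcal E-\mathcal A)\xi=\mathcal B\upsilon$. For large $\lambda>0$, the signals

$$x=\xi(\lambda)e^{\lambda t},\qquad\bar u=\upsilon(\lambda)e^{\lambda t},\qquad w=(\lambda I-N)^{-1}H\bar u$$

produce the error $(X\upsilon-K\xi)(\lambda)e^{\lambda t}$. Hence $X\upsilon=K\xi$, and so $[K,X]=Y[s\mathcal E-\mathcal A,\mathcal B]$ for some rational $Y$.

By (5), the matrix $[s\mathcal E-\mathcal A,\mathcal B]$ has a polynomial right inverse, so $\pi_Y\mid\pi_X$. Also by (5), $[\mathcal E-\mathcal A/s,\mathcal B]$ has a proper right inverse. Since $[K/s,X]=O(s^{h-1})$, we get $Y=O(s^{h-1})$. ∎

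Next we turn (8) into a partial realization problem. Let $\psi_K$ be the pole polynomial of $Y_-=K_-(sI-J_-)^{-1}$. Choose a basis matrix $V_0$ of $\mathcal M(Y_-)$ with $s^{-c}V_0$ biproper and $c_1\ge\dots\ge c_r\ge0$. Then $|c|=\deg\psi_K$.

Let $k_{i,0},\dots,k_{i,\eta_i-1}$ be the columns of $K_\eta$ that belong to $L_{\eta_i}$, and put $k_i(s)=\sum_tk_{i,t}s^{-t-1}$. Define

$$\gamma_{a,i,t}=\text{coefficient of }s^{-t-1}\text{ in }(V_0k_i)_a\qquad(a\le r,\ i\le q,\ 0\le t<\mu_i-c_a).$$

Let $\mathscr D$ be the space of all real arrays with this index set. For a real monic $\chi$, let $\mathscr R_\chi\subseteq\mathscr D$ consist of the arrays

$$\gamma_{a,i,t}=G_aF^tS_i,\qquad\det(sI-F)=\chi, \tag{9}$$

where $F$ is real, the $G_a$ are the rows of a real matrix $G$, and the $S_i$ are the columns of a real matrix $S$.

**Lemma 5.** *If (8) has a solution with $\pi_Y$ Hurwitz, then $K\in\mathscr K_h$. For $K\in\mathscr K_h$ and a real monic $\pi$, it has a solution with $\pi_Y\mid\pi$ if, and only if, $\pi=\psi_K\chi$ with $\gamma\in\mathscr R_\chi$. For fixed $K_-$, the linear map $K_\eta\mapsto\gamma$ is onto $\mathscr D$.*

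*Proof.* Partition $YP^{-1}$ as in (4). The vector $(1,s,\dots,s^j)^\top$ spans the kernel of $L_j^\top$, so (8) forces $K_\epsilon=0$ and then $Y_\epsilon=0$. Further,

$$Y_\pm=K_\pm(sI-J_\pm)^{-1},\qquad Y_\sigma=-\sum_ts^tK_\sigma J_\sigma^t .$$

This proves the first claim.

On the block $L_{\eta_i}$, the columns of $YP^{-1}$ obey $y_{i,t+1}=sy_{i,t}-k_{i,t}$. They are determined by $y_{i,0}$, and they are all $O(s^{h-1})$ exactly when

$$y_{i,0}=k_i+O(s^{h-\eta_i-1}). \tag{10}$$

For $i>q$ we may take $y_{i,0}=0$, which can only enlarge $\mathcal M(Y)$. With $Z=V_0[y_{1,0},\dots,y_{q,0}]$ we then have $\mathcal M(Y)=\mathcal M(Z)V_0$, so $\pi_Y=\psi_K\pi_Z$.

As $s^{-c}V_0$ is biproper, (10) is equivalent to $Z_{ai}=(V_0k_i)_a+O(s^{c_a-\mu_i-1})$ for all $a$. The polynomial part of $Z$ can be matched without changing $\pi_Z$. For the strictly proper part, the condition prescribes the Markov parameters $\gamma_{a,i,t}$. Lemma 2(a) gives the second claim.

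Finally, let $\gamma\in\mathscr D$ and put $\Gamma_{ai}=\sum_t\gamma_{a,i,t}s^{-t-1}$. The matrix $V_0^{-1}\Gamma$ is strictly proper. The first $\eta_i$ terms of its $i$th column define a $k_i$ that produces $\gamma$. ∎

For an integer $\delta$, let $\mathcal H_\delta$ be the matrix with rows $(a,\alpha)$, $0\le\alpha\le\delta-c_a$, columns $(i,\beta)$, $0\le\beta<\mu_i-\delta$, and entries $\gamma_{a,i,\alpha+\beta}$. It consists of Hankel blocks and has $\varphi(\delta)$ columns.

**Lemma 6.** *Let $c$ be the balanced partition of $d$, let $\chi$ be real and monic of degree $k$, and put $l=d+k$. If $l\ge l^*$, then $\mathscr R_\chi$ has nonempty interior in $\mathscr D$. Otherwise it lies in a proper algebraic subset.*

*Proof.* Suppose that (7a) fails. Then $\mathcal H_{\lfloor l/r\rfloor}$ has more than $k$ columns and $r(\lfloor l/r\rfloor+1)-d>k$ rows. Every Hankel matrix of this size occurs for some $\gamma$, because its contiguous blocks are Hankel. So the rank exceeds $k$ for generic $\gamma$, whereas it is at most $k$ on $\mathscr R_\chi$.

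Suppose that (7b) fails, and let $j\ge1$ be the number of $\mu_i>l/r$. The number of coordinates $\gamma_{a,i,t}$ with $i\le j$ is at least

$$r\sum_{i\le j}\mu_i-jd>(r+j-1)k .$$

Among the complex triples $(G,F,S)$ with $\det(sI-F)=\chi$, those with $(F,S_1)$ controllable are dense. For them, a similarity brings $(F,S_1)$ to a fixed companion pair. The coordinates with $i\le j$ then depend polynomially on $(r+j-1)k$ parameters, so they satisfy a nontrivial polynomial equation.

Now let (7a) and (7b) hold. If $k=0$, then (7a) gives $\mathscr D=\{0\}$. Let $k\ge1$ and $\mathbb A=\mathbb C[s]/(\chi)$. Let $\tau(f)$ be the coefficient of $s^{k-1}$ in the remainder of $f$. The bilinear form $\tau(fg)$ is nondegenerate. Taking for $F$ the multiplication by $s$, we can write (9) as

$$\Omega(g,b)=\big(\tau(s^tg_ab_i)\big)_{a,i,t},\qquad g\in\mathbb A^r,\ b\in\mathbb A^q .$$

The map $\Omega$ is defined over $\mathbb R$. It therefore suffices to find one complex point at which its differential is onto.

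A linear form on the arrays corresponds to a polynomial $r\times q$ matrix $\Phi$ with $\deg\Phi_{ai}<\mu_i-c_a$. Its value at $\Omega(g,b)$ is $\tau(g^\top\Phi b)$. It annihilates the image of the differential exactly when $g^\top\Phi=0$ and $\Phi b=0$ over $\mathbb A$. We construct $g,b$ for which this forces $\Phi=0$. Let $\delta=(\delta_a)$ be the balanced partition of $l$.

*Step 1: choice of $b$.* Let $n_1,\dots,n_j\ge0$, and let $\chi'$ be a complex monic divisor of $\chi$. For generic $f\in\mathbb A^j$, the map

$$\{x\mid\deg x_i<n_i\}\to\mathbb C[s]/(\chi'),\qquad x\mapsto\sum x_if_i, \tag{11}$$

has maximal rank, since this is so for $f_i=s^{n_1+\dots+n_{i-1}}$. Choose $b$ generic and put

$$\mathcal P_a=\Big\{\sum x_ib_i\ \Big|\ \deg x_i<\mu_i-\delta_a\Big\}\subseteq\mathbb A .$$

By (7a) and (11), the representation of an element of $\mathcal P_a$ is unique, and $\dim\mathcal P_a=\varphi(\delta_a)\le k$. Moreover, each of the finitely many ideals $\mathcal U$ of $\mathbb A$ satisfies

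$$\dim(\mathcal P_a\cap\mathcal U)=(\dim\mathcal P_a+\dim\mathcal U-k)_+ . \tag{12}$$

*Step 2: general position.* Let $\mathcal U$ now be any subspace of $\mathbb A$. The unit group of $\mathbb A$ is connected and abelian, so the closure of the orbit of $\mathcal U$ in the Grassmannian contains a fixed point. This fixed point is an ideal, because the units span $\mathbb A$. Since (12) is an open condition, it holds for some unit multiple of $\mathcal U$.

Applying this successively gives units $\theta_1,\dots,\theta_r$ with

$$\dim\bigcap_a\theta_a^{-1}\mathcal P_a=\Big(\sum_a\varphi(\delta_a)-(r-1)k\Big)_+=0 . \tag{13}$$

The last equality follows from (7b). Indeed, $\varphi$ is affine between consecutive integers, so $\sum_a\varphi(\delta_a)=r\varphi(l/r)$. Thus (13) holds for generic $\theta\in\mathbb A^r$. Fix a generic $\theta$.

*Step 3: a basis with prescribed degrees.* Consider the module

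$$\mathcal L=\{x\in\mathbb C[s]^r\mid\theta^\top x=0\text{ in }\mathbb A\}.$$

By the transpose of Lemma 2(b), it has a basis matrix $V$ with $s^{-\delta}Vs^e$ biproper for some $e\in\mathbb Z^r$. Since $\mathbb C[s]^r/\mathcal L\cong\mathbb A$, we have $\deg\det V=k$ and $|e|=d$.

Compute the dimension of $\{x\in\mathcal L\mid\deg x_a<\delta_a-j\}$ once from $V$ and once from (11). This gives

$$\sum_a(e_a-j)_+=\big((l-rj)_+-k\big)_+=(d-rj)_+\qquad(j=c_r,\ c_r+1).$$

Hence all $e_a$ lie in $\{c_r,c_r+1\}$. After reordering the columns of $V$, we have $e=c$.

*Step 4: choice of $g$.* The matrices $V$ and $V^\top$ have the same Smith form, so $\mathbb C[s]^r/V^\top\mathbb C[s]^r\cong\mathbb A$. Let $g_a$ be the image of the $a$th unit vector.

If $g^\top\Phi=0$, then $\Phi=V^\top\Psi$ with $\Psi$ polynomial, and Step 3 gives $\deg\Psi_{ai}<\mu_i-\delta_a$. On $\mathbb A^r$, the map $V^\top$ has a cokernel, and hence a kernel, of dimension $k$. This kernel contains $\mathbb A\theta$, so it equals $\mathbb A\theta$.

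If also $\Phi b=0$, then $\Psi b=f\theta$ for some $f\in\mathbb A$.So $f\theta_a\in\mathcal P_a$ for all $a$, and $f=0$ by (13). The uniqueness in Step 1 gives $\Psi=0$, and hence $\Phi=0$. ∎

Unspecified stable poles supply $k$ more parameters, so counting does not prove Theorem 1(c). We need a limit argument that tolerates unbounded realizations.

**Lemma 7.** *Let $c$ be the balanced partition of $d$, and let $0\le k<l^*-d$. Let $\mathscr S$ be the union of the sets $\mathscr R_\chi$ with $\chi$ Hurwitz of degree at most $k$. Then $\mathscr D\setminus\mathscr S$ has positive measure.*

*Proof.* Given (9) with $\chi$ Hurwitz, and given $\varepsilon>0$, put

$$\tilde F=\varepsilon(I+F)(I-F)^{-1},\qquad\tilde G_a=G_a(I-F)^{-c_a},\qquad\tilde S_i=(I-F)^{\mu_i-1}S_i .$$

The spectral radius of $\tilde F$ is less than $\varepsilon$, and

$$\tilde G_a\tilde F^t\tilde S_i=\varepsilon^tG_a(I+F)^t(I-F)^{\mu_i-c_a-1-t}S_i .$$

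The polynomials in $F$ on the right form a basis of those of degree less than $\mu_i-c_a$. The new array is therefore $\mathcal T_\varepsilon\gamma$, where $\mathcal T_\varepsilon$ is a linear automorphism of $\mathscr D$ that does not depend on the realization.

Let $\mathscr Z$ be the closure of $\bigcup_{k'\le k}\mathscr R_{s^{k'}}$. It is a null set by Lemma 6. If the lemma were false, we could choose

$$\gamma\in\Big(\bigcap_{j\ge1}\mathcal T_{1/j}\mathscr S\Big)\setminus\mathscr Z .$$

This $\gamma$ has realizations $(G^{(j)},F^{(j)},S^{(j)})$ with spectral radius less than $1/j$. Removing unobservable parts and passing to a subsequence, we may assume that they are observable and have a common dimension $k'$ with $1\le k'\le k$.

Choose coordinates in which the observability matrices $\mathcal O_j$ with $k'$ block rows have orthonormal columns. Then $G^{(j)}$ is bounded. By the Cayley–Hamilton theorem, $\mathcal O_jF^{(j)}$ is bounded, and hence so is $F^{(j)}$. Along a subsequence, $(G^{(j)},F^{(j)})\to(G,F)$. The limit pair is observable and $F$ is nilpotent. The matrices $S^{(j)}$ need not be bounded.

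The map $(T,L)\mapsto T(F+LG)T^{-1}$ has the differential $(X,L)\mapsto XF-FX+LG$ at $(I,0)$. A matrix $W$ that annihilates its image under the trace pairing satisfies $FW=WF$ and $GW=0$. Observability gives $W=0$, so the differential is onto. By the implicit function theorem, there are $L_j\to0$ such that

$$\hat F_j=F^{(j)}+L_jG^{(j)}$$

is similar to $F$ for large $j$. The array $\hat\gamma^{(j)}$ realized by $(G^{(j)},\hat F_j,S^{(j)})$ thus lies in $\mathscr Z$. Moreover,

$$\hat\gamma^{(j)}_{a,i,t}-\gamma_{a,i,t}=\sum_{t'<t}G^{(j)}_a\hat F_j^{\,t-1-t'}L_j\Big(G^{(j)}(F^{(j)})^{t'}S_i^{(j)}\Big).$$

Since $c$ is balanced, $t'<t<\mu_i-c_a$ implies $t'<\mu_i-c_{a'}$ for every $a'$. So the vector in parentheses equals $(\gamma_{a',i,t'})_{a'}$ and does not depend on $j$. Hence $\hat\gamma^{(j)}\to\gamma$, and $\gamma\in\mathscr Z$. This is a contradiction. ∎

*Proof of Theorem 1.* For generic $K_-$, Lemma 3 gives $\psi_K=\psi$ and balanced $c$. Preimages under the surjective linear map $K_\eta\mapsto\gamma$ preserve both null sets and sets of positive measure. Lemmas 4–6 and Fubini's theorem therefore give (b), and they give (a) on a set of positive measure.

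Lemma 7 with $k=l^*-d-1$ gives (c) on a set of positive measure. If $l^*=d$, one uses $\psi\mid\pi_Y$ instead. The sets used for (a) and (c) are defined by the solvability or unsolvability of (8) with a realization of bounded size. They are semialgebraic, and so they have nonempty interior. ∎

## IV. Particular cases

### A. One functional

For $r=1$, condition (7b) says that $\varphi(l)=0$. Thus $l^*=\max\{d,\mu_1,\dots,\mu_q\}$. For $l\ge l^*$, take any observable pair $(G,F)$ with characteristic polynomial $\chi$ of degree $l-d$. Then (9) can be solved for $S$, so $\mathscr R_\chi=\mathscr D$. For $d=0$ and $h=1$, this is Luenberger's order $\eta_1-1$.

### B. State space systems

Let $E=I$, let $(C,A)$ be observable, and let $\operatorname{rank}C=p$. Then (4) consists of $p$ blocks $L_{\eta_i}$, where the $\eta_i$ are the observability indices. We have $d=0$ and $\mathscr K_h=\mathbb R^{r\times n}$, and (5) is the controllability of $(A,B)$. Condition (7b) becomes

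$$l\ge\max_{1\le j\le p}\ \frac{r}{r+j-1}\sum_{i\le j}(\eta_i-h). \tag{14}$$

The term $j=p$ gives the lower bound in (3).

The columns $x_{i,t}$, $0\le t<\eta_i$, of $Q$ satisfy

$$Ax_{i,t}=x_{i,t+1},\qquad Cx_{i,t}=0\qquad(t\le\eta_i-2). \tag{15}$$

We may take $V_0=I$, so that $\gamma_{a,i,t}=(Kx_{i,t})_a$.

### C. Designs with a fixed augmentation

In the setting of Section IV-B, let $h=1$ and $\eta_p\ge2$. A design based on [9] first fixes $T\in\mathbb R^{l\times n}$ with $K=RT+MC$. It then considers the matrices $N$ for which the rows of $TA-NT$ lie in the row space of $\left[\begin{smallmatrix}C\\CA\end{smallmatrix}\right]$. For pole assignment, these must form a family $N_1+ZN_2$ with $(N_2,N_1)$ observable. The rows of $N_2T$ lie in the same row space.

By Heymann's lemma and scalar pole placement [15], the family contains a nilpotent $N$ such that $(v,N)$ is observable for some $v$ in the row space of $N_2$. Up to similarity, $(v,N)$ is a fixed pair. With $S_i=Tx_{i,0}$, equation (15) gives

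$$Kx_{i,t}=RN^tS_i\quad(t\le\eta_i-2),\qquad vN^tS_i=0\quad(t\le\eta_i-3).$$

For generic $K$ each $S_i$ is nonzero, and so it lies in a fixed space of dimension $l-\eta_i+2$. Hence $r(n-p)$ coordinates of $K$ depend polynomially on $(r+p)l-n+2p$ parameters. For almost every $K$, such a design therefore needs

$$l\ge\frac{(r+1)(n-p)-p}{r+p}. \tag{16}$$

For $p\ge2$, the coefficient of $n$ in (16) is strictly larger than that in (3). The design below saves states by letting the functionals tracked by $w$ depend on the poles.

## V. Observer design

Let $K\in\mathscr K_h$ and $r\ge2$. We identify a row vector multiplying $\mathcal H_\delta$ with the polynomial row $v$ whose entries are $v_a=\sum_{\alpha\le\delta-c_a}v_{a,\alpha}s^\alpha$. We call $v$ a *$\delta$-relation* if $v\mathcal H_\delta=0$.

Let $\mathcal H'_\delta$ consist of the rows of $\mathcal H_\delta$ with $a<r$. If $\mathcal H'_\delta$ has full column rank, then so does $\mathcal H'_{\delta+1}$, because it arises by deleting columns and adding rows.

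**Lemma 8.** *Let $\chi$ be real and monic of degree $k$, and let $\delta\in\mathbb Z^r$ satisfy $|\delta|=|c|+k$. Suppose that the $a$th row of $V\in\mathbb R[s]^{r\times r}$ is a $\delta_a$-relation for each $a$, and that $\det V$ is a nonzero constant multiple of $\chi$. Then $\gamma\in\mathscr R_\chi$.*

*Proof.* Let $\Gamma$ be as in the proof of Lemma 5, and let $W$ be the polynomial part of $V\Gamma$. The relations say that $(V\Gamma-W)_{ai}=O(s^{\delta_a-\mu_i-1})$.

The matrix $s^{-\delta}Vs^c$ is proper, and its determinant has a nonzero limit at infinity. So it is biproper, and $(\Gamma-V^{-1}W)_{ai}=O(s^{c_a-\mu_i-1})$. Thus $V^{-1}W$ has the Markov parameters $\gamma$, and its pole polynomial divides $\chi$. ∎

**Observer design procedure.** Choose $\delta\in\mathbb Z^r$ and a real monic Hurwitz $\chi$ of degree $k=|\delta|-|c|$. Put $\Xi=\{\xi\in\mathbb R[s]^r\mid\deg\xi_a\le\delta_a-c_r\}$. The procedure needs two rank conditions.

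- **(R1)** Each $\mathcal H'_{\delta_a}$ has full column rank.
- **(R2)** There is $V'\in\mathbb R[s]^{r\times(r-1)}$, with $a$th row in the left kernel of $\mathcal H'_{\delta_a}$, such that the linear map $\xi\mapsto\det[V',\xi]$ takes $\Xi$ onto the polynomials of degree at most $k$.

By (R1), there is a linear map $\Lambda$ on $\Xi$ such that the $a$th row of $[\Lambda(\xi),\xi]$ is always a $\delta_a$-relation. Consider the equation

$$\det[V'+\varepsilon\Lambda(\xi),\ \xi]=\chi,\qquad\xi\in\Xi. \tag{17}$$

Both sides have degree at most $k$. At $\varepsilon=0$, the left side is linear and onto by (R2). The implicit function theorem gives a real solution for all small $\varepsilon\ne0$. Then

$$V=[V'+\varepsilon\Lambda(\xi),\ \varepsilon\xi]$$

meets the hypotheses of Lemma 8, with $\det V=\varepsilon\chi$. The constructions in Lemmas 8, 5 and 4 now yield an observer of order $|\delta|$ and index $h$ with characteristic polynomial $\psi_K\chi$.

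Conditions (R1) and (R2) do not involve the choice of $\chi$. We show that they hold generically once

$$\varphi(\lfloor l/r\rfloor)+\lfloor l/r\rfloor-\lfloor d/r\rfloor<l-d. \tag{18}$$

If (18) holds for $l$, it holds for $l+1$. Put $\bar l=l^*$ if $r=1$ or $l^*=d$. Otherwise, let $\bar l$ be the least $l\ge d$ satisfying (18).

**Theorem 2.** *For every system (1), every $r\ge1$ and every $h\ge0$,*

$$l^*\le\bar l\le l^*+\min\{r-1,q\}.$$

*Almost every $K\in\mathscr K_h$ has the following property: for every $l\ge\bar l$ and every real monic Hurwitz $\chi$ of degree $l-d$, there is a real observer of order $l$ and index $h$ with characteristic polynomial $\psi\chi$.*

*Proof.* As in the proof of Theorem 1, we may take $\psi_K=\psi$ and $c$ balanced. It suffices to treat generic $\gamma$ for each $l$. Section IV-A covers $r=1$, and $\mathscr D=\{0\}$ if $l^*=d$. So let $r\ge2$ and $l^*>d$.

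*Step 1: one array satisfying (R1) and (R2).* Let $l\ge d$ satisfy (18). Then $k=l-d\ge1$. Let $\delta$ be the balanced partition of $l$. The formula for balanced partitions gives $m_a:=\delta_a-c_a\ge0$ and $\delta_{a+1}\ge c_a$. Put

$$o_a=m_{a+1}+\dots+m_{r-1}\quad(0\le a\le r-1),\qquad t_i=\sum_{j\le i}(\mu_j-\delta_r)_+ .$$

Condition (18) says that $\varphi(\delta_r)<o_0$. For $a<r$, let $\gamma_{a,i,t}=1$ if $o_a+t=t_i$, and let $\gamma_{a,i,t}=0$ otherwise.

Column $(i,\beta)$ of $\mathcal H'_{\delta_r}$ is supported on the rows with $o_a+\alpha=t_i-\beta$. The numbers $t_i-\beta$ run through $1,\dots,\varphi(\delta_r)$ without repetition. The numbers $o_a+\alpha$ cover $0,\dots,o_0-1$, because $\delta_r-c_a\ge m_a-1$. So the columns are nonzero and have disjoint supports. This proves (R1).

Let $V'_{a,a}=s^{m_a}$ and $V'_{a+1,a}=-1$, with all other entries zero. These entries respect the degree bounds. The product of row $a$ with column $(i,\beta)$ of $\mathcal H'_{\delta_a}$ vanishes in each case:

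- for $1<a<r$, because $o_a+m_a=o_{a-1}$;
- for $a=1$, because $o_0+\beta>t_i$;
- for $a=r$, because $\beta<t_i$.

Moreover,

$$\det[V',\xi]=\sum_{a=1}^rs^{m_1+\dots+m_{a-1}}\xi_a .$$

Since $\delta_a-c_r\ge m_a$ and $\sum m_a=k$, every polynomial of degree at most $k$ occurs. This proves (R2).

*Step 2: generic arrays.* Fix a nonzero maximal minor of each $\mathcal H'_{\delta_a}$ at this array. By Cramer's rule, $V'$ extends to a rational function of $\gamma$ whose rows stay in the left kernels. Conditions (R1) and (R2) then hold wherever finitely many nonzero rational functions are defined and nonzero. The design procedure proves the assertion on observers. It also shows that $\mathscr R_\chi$ has interior points, so (18) implies $l\ge l^*$ by Lemma 6.

*Step 3: the gap.* Let $\kappa=\min\{r-1,q\}\ge1$, $l=l^*+\kappa$ and $k=l-d\ge2$. Write $l=r\delta_r+e$ and $d=rc_r+e_0$ with $0\le e,e_0<r$. Then $r(\delta_r-c_r)=k-e+e_0$. Let $j$ be the number of $\mu_i>\delta_r$.

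If $j=0$, then (18) follows from $k+r-1<rk$. If $j\ge1$, then (7b) at $l^*$ gives $r\sum_{i\le j}\mu_i-jl^*\le(r-1)(k-\kappa)$. Therefore

$$r\big(\varphi(\delta_r)+\delta_r-c_r\big)\le rk-(r+j-1)\kappa+(j-1)e+e_0 .$$

Since $(j-1)e+e_0\le j(r-1)<(r+j-1)\kappa$, condition (18) holds. ∎

For a specific $K$, one rank test can replace the genericity assumption. Here $c$ need not be balanced.

**Theorem 3.** *Let $r\ge2$ and $K\in\mathscr K_h$. Suppose that $\mathcal H'_{\nu-1}$ has full column rank for an integer $\nu\ge\max\{c_1,1\}$. Then, for every real monic Hurwitz $\chi$ of degree $r\nu-|c|$, there is an observer of order $r\nu$ and index $h$ with characteristic polynomial $\psi_K\chi$.*

*Proof.* Take all $\delta_a=\nu$. Then (R1) holds. Let $\mathcal N$ be the complex left kernel of $\mathcal H'_\nu$. For $v\in\mathcal N$, let $v(\infty)$ collect the coefficients of $s^{\nu-c_a}$ in the entries $v_a$.

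We first show that evaluation at any $\lambda\in\mathbb C\cup\{\infty\}$ maps $\mathcal N$ onto $\mathbb C^{1\times(r-1)}$. As $f$ ranges over the rows with $\deg f_a<\nu-c_a$, the vector $\omega=f\mathcal H'_{\nu-1}$ is arbitrary. The entries of $((s-\lambda)f)\mathcal H'_\nu$ are $\omega_{i,\beta+1}-\lambda\omega_{i,\beta}$, and those of $f\mathcal H'_\nu$ are $\omega_{i,\beta}$. Each of these two vectors is therefore arbitrary. Hence any row within the degree bounds can be corrected to an element of $\mathcal N$ without changing its value at $\lambda$.

Rank deficient $r\times(r-1)$ matrices have codimension two, while $\lambda$ varies in dimension one. So a generic $V'$ with rows in $\mathcal N$ has full column rank at every $\lambda$. We can choose such a $V'$ real.

If $\xi\in\Xi$ and $\det[V',\xi]=0$, then $\xi=V'f$ for a rational vector $f$. Full rank at finite points makes $f$ polynomial. Full rank at infinity gives $\deg f_a\le c_a-c_r$. The map in (R2) thus has rank at least

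$$r(\nu-c_r+1)-\sum_{a<r}(c_a-c_r+1)=r\nu-|c|+1,$$

so it is onto. ∎

**Corollary 1.** *Let $E=I$, let $(C,A)$ be observable, and let $\operatorname{rank}C=p$.*

(a) *If the observability indices are balanced and $n\ge hp$, then (3) holds. If also $p\ge2$ and $r+p-1$ divides $n-hp+1$, then*

$$l^*=\bar l=\frac{r(n-hp+1)}{r+p-1}.$$

(b) *Let $r\ge2$, let $K$ be arbitrary, and let $K'$ consist of its first $r-1$ rows. Let $\nu$ be the observability index of $\left(\left[\begin{smallmatrix}C\\K'\end{smallmatrix}\right],A\right)$. Then there are observers of index one and order $r\nu$ with any prescribed real monic Hurwitz characteristic polynomial of that degree.*

*Proof.* (a) For $r=1$, we have $\bar l=l^*=\lceil n/p\rceil-h$, and the claims follow. Let $r\ge2$, and write $n-hp+p=t(r+p-1)+\rho$ with $0\le\rho<r+p-1$. For $l=rt+(\rho-p+1)_+$, we have $\lfloor l/r\rfloor=t$ and

$$\varphi(t)+t=\max\{t,\ rt+\rho-p\}<l .$$

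So $\bar l\le l\le r(n-hp+p)/(r+p-1)$. Under the divisibility condition, $\rho=p-1$ and $l=rt$. The lower bound in (3) is then $rt-r/(r+p-1)$, which exceeds $rt-1$ for $p\ge2$.

(b) Let $\mathcal H'_{\nu-1}v=0$ and put $x=\sum v_{i,\beta}x_{i,\beta}$. By (15), $CA^\alpha x=0$ and $K'A^\alpha x=0$ for $\alpha<\nu$. Hence $x=0$ and $v=0$. Apply Theorem 3. ∎

Part (b) says that, in computing this order, one may treat all but one of the functionals as if they were measured.

## VI. Numerical illustration

The table lists orders for $h=1$, balanced observability indices and generic $K$.

| $(n,p,r)$ | Order in [5] | Lower bound (16) for a fixed augmentation | $l^*$ | $\bar l$ |
|---|---|---|---|---|
| $(10,2,2)$ | 8 | 6 | 6 | 6 |
| $(100,2,2)$ | 98 | 73 | 66 | 66 |
| $(102,3,3)$ | 99 | 66 | 60 | 60 |
| $(100,5,5)$ | 95 | 57 | 53 | 55 |

**Example 1.** Consider the system of order ten

$$y_1^{(5)}=u_1,\quad y_2^{(5)}=u_2,\qquad z_1=y_1^{(3)}+\ddot y_2,\quad z_2=y_1^{(4)}+\dot y_2,$$

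with $h=1$. Here $\gamma_{a,i,t}$ is the coefficient of $y_i^{(4-t)}$ in $z_a$. Conditions (R1) and (R2) hold for $\delta=(3,3)$ and $V'=(s^3,-1)^\top$. For $\chi=(s+1)^6$, equation (17) has an integer solution at $\varepsilon=1$. It gives

$$V=\begin{bmatrix}s^3-s&9s^2+6s+1\\-s^2-2s-1&s^3+6s^2+7s+2\end{bmatrix},\qquad\det V=(s+1)^6 .$$

Substitution shows that $V(\frac{d}{dt})z=U(\frac{d}{dt})\bar u$, where

$$U=\begin{bmatrix}10s+6&1&0&8s^3+6s^2+s\\s^2+6s+6&0&-s^3&4s^3+6s^2+2s\end{bmatrix}.$$

The matrix $V^{-1}U$ is proper. Its observer form realization is an observer of order six with all poles at $-1$.

**Example 2.** The number $\bar l$ in Theorem 2 cannot always be replaced by $l^*$. We use the Wronskian obstruction known from output feedback [19]. Let $h=1$ and

$$y_1^{(4)}=u_1,\quad y_2^{(4)}=u_2,\qquad z_1=\ddot y_1-2\dot y_2,\quad z_2=\ddot y_2-2y_1^{(3)} .$$

Then $l^*=4$ and $\bar l=5$. There is no nonzero $1$-relation, and the $2$-relations are

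$$(v_0+2v_1s+v_2s^2,\ \ v_1+2v_2s+v_3s^2),\qquad v\in\mathbb R^4 .$$

Suppose that an observer of order four has characteristic polynomial $\chi$, and let $Z$ be as in the proof of Lemma 5. Each row of degree $\delta$ in a row reduced basis of $\mathcal M(Z)$ is a $\delta$-relation. So both rows have degree two. In terms of their Plücker coordinates $p_{ij}$, the polynomial $\chi=\sum\chi_js^j$ is proportional to

$$p_{01}+2p_{02}s+(p_{03}+3p_{12})s^2+2p_{13}s^3+p_{23}s^4. \tag{19}$$

By the identity $p_{01}p_{23}-p_{02}p_{13}+p_{03}p_{12}=0$, the quantity $\chi_2^2-3\chi_1\chi_3+12\chi_0\chi_4$ is a positive multiple of $(p_{03}-3p_{12})^2$. For the Hurwitz polynomial $s^4+3s^3+3s^2+3s+1$ it equals $-6$. This polynomial therefore cannot be assigned.

The same identity shows that (19) is nonzero for every plane in $\mathbb R^4$. The set of planes is compact, and $\mathcal H_1,\mathcal H_2$ have full rank. Hence the polynomial remains unassignable for all nearby $K$.

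## VII. Conclusion

For completely controllable descriptor systems, we found the exact threshold $l^*$ at which prescribed observer poles become attainable for a set of functionals of positive measure. For these systems, the least order that suffices for almost all admissible functionals lies between $l^*$ and $l^*+\min\{r-1,q\}$. This holds whether one asks for arbitrary stable free poles or only for convergence. In the balanced state space case, (3) shows that each further derivative saves on average about $rp/(r+p-1)$ states. The exact value within the remaining interval is left open. Example 2 shows that, for pole assignment, it involves obstructions specific to real coefficients.
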